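# What a Homeland Is Worth to a Reinforcement Learning Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, de Carvalho, Yang and He model an agent that keeps reaching states of whose existence it was unaware. Their analysis rests on a *homeland condition*: with high probability, no undiscovered state is worth more than the average discovered one. They use it to obtain a regret bound that grows with the number of states. We show that, as a property of the environment, the condition removes the number of states from the regret altogether.

Let $H$ be the horizon, $A$ the number of actions, $T$ the number of episodes, $m$ the number of initially known states, and $M=m+H$. We prove that (1) the condition forces the optimal Q-values to be close to constants in a weighted $\ell_1$ sense; (2) a Q-learning algorithm that pools states has regret $\tilde O(H^3(MA)^{1/3}T^{2/3})$, even with infinitely many states; (3) every algorithm can be made to suffer $\tilde\Omega(H^2(MA)^{1/3}T^{2/3})$; and (4) if the condition is assumed only along the learner's own run, linear regret is unavoidable already for polylogarithmic $H$ and $A$.

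## 1 Introduction

In episodic reinforcement learning, an agent repeatedly acts for $H$ steps in an unknown Markov decision process and tries to earn as much as the optimal policy. With $S$ states, the minimax regret is of order $\min\{HT,\sqrt{H^3SAT}\}$ up to logarithms [5, 14]. Once $S$ exceeds $T$, nothing can be guaranteed without further structure.

Zhu et al. [15] study an agent that initially knows only a small part of the state space. When it meets a new state, an *unknown unknown*, it initialises the values there by their averages over the known states. To keep these values optimistic, the authors assume the homeland condition. They state a regret bound of $\tilde O(\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T)$. This is no better than what is available without the condition, and it is vacuous in a world so large that surprises never stop.

This paper asks for the best regret that the homeland condition permits. The condition looks like a mild, one-sided constraint. However, an average can stay above every undiscovered value only if the discovered states below that value are offset by discovered states above it. All of those higher states must then have been found, which takes time, and lower states are discovered in the meantime. We turn this tension into a rigidity theorem for $Q^*$. We then design *Q-learning with pooled unknowns* (QPU), in which states share value estimates subject to a quota.

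For environments satisfying the condition, our bounds place the minimax regret between
$$\tilde\Omega\big(H^2(MA)^{1/3}T^{2/3}\big)\qquad\text{and}\qquad\tilde O\big(H^3(MA)^{1/3}T^{2/3}\big).$$
The learner needs no features, metric or state aggregation. The rate is tight in $T$, $A$ and $m$ up to logarithms. A factor of $H$ remains open.

Here "satisfying the condition" means that it holds whichever agent explores. This is more than the argument in [15] uses, which is the condition along the learner's own run. We also show that this weaker reading cannot give a bound of the above kind.

## 2 Related Works

**Episodic Markov decision processes.** Near-minimax tabular regret is attained by UCBVI [2] and UCBMQ [12], and without burn-in by MVP [14]. Zamir et al. [13] recently removed the logarithms from the leading term. State-free reinforcement learning [4] replaces $S$ by the number of reachable states. All these bounds are vacuous when most episodes reach a new state.

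**Sharing estimates between states.** The closest algorithm is that of Dong, Van Roy and Zhou [6]. It is given a partition into $N$ cells per step, on each of which $Q^*$ varies by at most $\epsilon$, and has regret $\tilde O(\sqrt{H^5NT}+\epsilon HT)$. In our setting no partition is given, and states sharing a cell may differ in value by order $H$. Like [6], we use the learning rate and regret recursion of Jin et al. [9]. Widening a confidence interval by an error budget divided by the sample size comes from corruption-robust bandits [11]. The exponent $2/3$ also appears in sparse linear reinforcement learning [8], under different assumptions.

**Awareness.** Growing awareness has been studied in decision theory [10], and Halpern, Rong and Saxena [7] treat decision processes with undiscovered actions. The model and the homeland condition used here are from [15]. We know of no earlier work on the structure that this condition imposes.

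## 3 Notations and Preliminaries

**Episodic Markov decision process with growing awareness.** An environment has a countable state space $\mathcal S$, a set of $A\ge2$ actions, transitions $P_h(\cdot|s,a)$ and rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. Each of $T$ episodes starts at $s_1\in\mathcal S_0$, where $|\mathcal S_0|=m$. The *aware domain* after episode $t$ is
$$\mathcal S_t=\mathcal S_{t-1}\cup X_t,\qquad X_t=\{s^t_1,\dots,s^t_H\}.$$
The learner knows $\mathcal S_0$, the actions, $H$ and $T$, but not $\mathcal S$, $P$ or $r$. We write $M=m+H$ and $x^+=\max\{x,0\}$.

**Value functions and regret.** Before episode $t$, an agent chooses a policy $\pi^t$ using past observations and private randomness. Policies may depend on the history within the episode. The value functions $V^\pi_h,Q^\pi_h,V^*_h,Q^*_h$ are the usual ones and vanish at $h=H+1$. The regret is
$$\mathcal R^T=\sum_{t=1}^T\big[V_1^*(s_1)-V_1^{\pi^t}(s_1)\big].$$

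**Counts and parameters.** Let $\nu_t(s)$ be the number of the first $t$ episodes that visit $s$, and let
$$\kappa_t(j)=|\{s:\nu_t(s)\ge2^j\}|.$$
For $\delta\in(0,1/2]$, set
$$\iota=\log_2\frac{8AH^2T^2}{\delta},\qquad G=2^{32}\iota MH^2,\qquad K=\Big\lceil2\iota H\big(M^2T/A\big)^{1/3}\Big\rceil .$$
We have not optimised the constants.

## 4 Pooling Unknown Unknowns under the Homeland Condition

### 4.1 Homeland Environments

Let $\mathcal H$ be the event that, for all $0\le t\le T$, all $h,a$ and all $s\notin\mathcal S_t$,
$$Q_h^*(s,a)\le\frac1{|\mathcal S_t|}\sum_{s'\in\mathcal S_t}Q^*_h(s',a).\tag{1}$$
Zhu et al. also require the corresponding inequality for $V^*$, which follows from (1) by maximising over $a$. They state the condition as part of the model, without naming an agent.

**Definition 1 (homeland environment).** An environment is a *$\delta$-homeland environment* if $\mathbb P(\mathcal H)\ge1-\delta$ for every agent.

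**Remark 1.** Such environments can have infinitely many states and arbitrary dynamics. Suppose rewards are at most $1/2$ and
$$\sum_s\Big(\sup_{s'}Q_h^*(s',a)-Q^*_h(s,a)\Big)\le R\quad\text{for all }h,a.$$
Add to $\mathcal S_0$ a further $\lceil2R\rceil$ unreachable absorbing states with reward $1$. Each exceeds the supremum by at least $1/2$, so (1) holds surely.

**An example of a survey probe.** Take $H=A=2$ and $\mathcal S_0=\{s_1\}$. The first step takes a probe to a uniformly random one of $T^3$ planets. At the second step, in every state, one action pays $1$ and the other pays $1/2$. Then $Q^*$ does not depend on the state, so (1) holds.

With probability at least $1-1/T$, no planet is met twice, so separate estimates for the planets are useless. The algorithm UCBMQ-GA of [15] does share information. At a new state, however, it is greedy for averaged estimates that start at zero. It therefore repeats its first choice on every new planet, and its expected regret is $\Omega(T)$ for one of the two labellings of the actions. Shared estimates need their own confidence bounds, which the next two results provide.

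### 4.2 Rigidity of the Optimal Values

For a policy or a mixture of policies, let $p(s)$ be the probability that an episode visits $s$. Define
$$\omega_\tau(s)=\min\{1,\tau p(s)\},\qquad g(\tau)=\sum_s\omega_\tau(s).$$
Up to a constant factor, $g(\tau)$ is the expected number of distinct states visited in $\tau$ episodes.

**Theorem 1 (rigidity).** *In a $\frac12$-homeland environment, for every mixture of policies, every real $\tau\in[1,T]$ and every $h,a$, there is $c\in[0,H]$ such that*
$$\sum_{s}\big(Q^*_h(s,a)-c\big)^++\sum_s\omega_\tau(s)\big(c-Q^*_h(s,a)\big)^+\le2^{27}MH^2\frac{\tau}{g(\tau)}.$$

The proof is in Appendix A. If a policy finds about one new state per episode, then the *total* deviation from a constant over the states it finds is $O(MH^2)$ in expectation, however many they are.

The following lemma transfers this to the states that an adaptive agent actually visits. It is proved in Appendix B.

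**Lemma 1.** *For any agent in a $\frac12$-homeland environment, the following holds with probability at least $1-\delta/2$. For all $h,a$ and all $j\ge0$ with $\kappa_T(j)\ge2H\iota$, there is $c$ such that*
$$\sum_{s}\big(Q^*_h(s,a)-c\big)^++\sum_{s:\,\nu_T(s)\ge2^j}\big(c-Q^*_h(s,a)\big)^+\le\frac{GT}{2^j\kappa_T(j)}.$$

### 4.3 Learning an Agent with Pooled Unknowns

**Algorithm of QPU.** The algorithm stores estimates in *cells*. A private cell has an index $(h,s,a)$ and a shared cell has an index $(h,a,i,j)$. The *core* $\mathcal S^\dagger$ is the first aware domain with at least $K$ states. Set
$$q_{ij}=\Big\lfloor\frac{2^{i+j}}{AK}\Big\rfloor,\qquad\Gamma_{ij}=\frac{GT}{2^{i+j}}.$$
Steps (1)–(3) are repeated for $t=1,\dots,T$.

**(0) Initialisation.** Every cell $z$ has count $n_z=0$ and estimate $\hat Q_z=0$. A cell is stored only once it receives a sample.

**(1) Assigning cells.** The *level* of a state $s$, seen or unseen, is $j=\lfloor\log_2(\nu_{t-1}(s)+1)\rfloor$. If $\kappa_{t-1}(j)\ge K$, the state has *group* $(i,j)$, where $i=\lfloor\log_2\kappa_{t-1}(j)\rfloor$. Otherwise it has no group. The core already exists whenever some state has a group.

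The triple $(h,s,a)$ uses the shared cell $(h,a,i,j)$ if all of the following hold:

- $s$ has group $(i,j)$;
- $s\notin\mathcal S^\dagger$;
- $s$ has so far contributed fewer than $q_{ij}$ samples to that cell.

Otherwise the triple uses its private cell.

**(2) Decision making.** Let $z$ be the cell of $(h,s,a)$. Put $\overline Q{}^t_h(s,a)=H$ if $n_z=0$. Otherwise put $\overline Q{}^t_h(s,a)=\min\{H,\hat Q_z+\beta_z(n_z)\}$, where
$$\beta_z(n)=2\sqrt{\frac{H^3\iota}{n}}+\mathbb I\{z\text{ shared}\}\,\Gamma_{ij}\Big(\frac{2Hq_{ij}}n+\frac1K\Big).$$
Let $\overline V{}^t_h(s)=\max_a\overline Q{}^t_h(s,a)$ and $\overline V{}^t_{H+1}=0$. Play the greedy policy, breaking ties in a fixed order.

**(3) Updating estimates.** After the episode, for each $h$, take the cell $z$ that was assigned to $(h,s^t_h,a^t_h)$. Increase $n_z$ by one. With $\alpha_n=(H+1)/(H+n)$, set
$$\hat Q_z\leftarrow(1-\alpha_{n_z})\hat Q_z+\alpha_{n_z}\big[r_h(s_h^t,a_h^t)+\overline V{}^t_{h+1}(s^t_{h+1})\big].$$

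## 5 Theoretical Analysis

### 5.1 Regret Independent of the Number of States

**Theorem 2.** *Let $T\ge MA$. In every $\delta$-homeland environment, with probability at least $1-2\delta$, QPU satisfies*
$$\mathcal R^T\le C\iota^3\min\Big\{H^3(MA)^{1/3}T^{2/3},\ \sqrt{H^5|\mathcal S_T|AT}\Big\},$$
*where $C$ is an absolute constant.*

**Theorem 3.** *Let $H\ge9$, $m\ge1$ and $T\ge MAH^3$. For every agent there is a finite $\delta$-homeland environment with these parameters in which*
$$\mathbb E\,\mathcal R^T\ge c_0H^2\Big(\frac{MA}{\ln(MH/\delta)}\Big)^{1/3}T^{2/3},$$
*where $c_0>0$ is an absolute constant.*

The proofs are in Appendices C and D.

**Remark 2.** For $\delta=1/T$, the failure event in Theorem 2 adds at most $2H$ to the expected regret. The two theorems then bound the same minimax quantity, and they differ by a factor of $H$ and logarithms.

**Comparison with existing methods.** Table 1 lists the bounds. Up to logarithms, Theorem 2 improves on the tabular rate once $S\ge H^3(M^2T/A)^{1/3}$. For smaller $S$, it is within a factor of $H$ of that rate.

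*Table 1. Regret bounds.*

| Method | Homeland condition used | Regret |
|---|---|---|
| UCBMQ-GA [15] | along its own run | $\tilde O(\sqrt{H^3SAT}+H^4SA+H^2S\sqrt T)$ |
| MVP [14] | none | $\tilde O(\sqrt{H^3SAT})$ |
| MORE-UCBVI [13] | none | $O(\sqrt{H^3SAT}+H^3S^2A\log^2T)$ |
| **QPU** | Definition 1 | $\tilde O(H^3(MA)^{1/3}T^{2/3})$ |
| **Lower bound** | Definition 1 | $\tilde\Omega(H^2(MA)^{1/3}T^{2/3})$ |

**Proof sketch of Theorem 2.** There are four steps.

*Step 1: Bound the bias of a shared cell.* Lemma 1 and the quota bound the total deviation of its samples from a constant by $GT/(AK)$.

*Step 2: Prove optimism.* Inequality (1), applied to the core, shows that no state outside the core is much better than that constant.

*Step 3: Count the cells.* Exhausting a quota takes many visits, so only $\tilde O(AHK)$ cells are used.

*Step 4: Sum the errors.* The regret is $\tilde O(\sqrt{H^5AKT}+MH^4T/K)$, and $K$ balances these terms.

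### 5.2 The Condition along One Run Is Not Enough

**Theorem 4.** *For every $T\ge2$ and $\delta\in(0,1/2]$ there are $H=O(\log^2T)$ and $A=O(\delta^{-1}\log^2(T/\delta))$ with the following property. For every agent there is a finite environment with $m=2$ in which, with probability at least $1-\delta$, the event $\mathcal H$ holds and $\mathcal R^T\ge T/24$.*

The proof is in Appendix E. Under the weaker reading, therefore, no bound of the form $\mathrm{poly}(H,A,m,\log T)\,T^{1-\epsilon}$ is possible for fixed $\epsilon>0$ and $\delta<1/3$, at confidence $1-2\delta$. The environment consists of locked rooms, each about twice the size of the last. The learner sees all of one room before unlocking the next, and the rooms already seen hold up the average.

### 5.3 Computational Complexity and Space Complexity

A decision inspects $A$ cells, and a sample changes one estimate and $O(1)$ counters. QPU therefore uses $O(m+AHT)$ arithmetic and dictionary operations and $O(m+HT)$ memory. By Step 3 of Appendix C, it stores at most $8AHK\iota^2$ value estimates. None of these quantities depends on $S$.

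## 6 Conclusion

As a property of the environment, the homeland condition makes an infinite world learnable. It forces the optimal values to be nearly constant on any large set of states that a policy discovers quickly. The resulting minimax regret is of order $T^{2/3}$ up to logarithms, and it depends on the size of the homeland instead of the size of the world.

**Applicability.** The results need finitely many actions and the condition as in Definition 1. QPU must know $T$, and its constants are far too large for practical use. The optimal power of $H$ in front of $(MA)^{1/3}T^{2/3}$ lies between $2$ and $3$, and we have not determined it.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[2] M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

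[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] M. Chen, A. Pacchiano and X. Zhang. State-free reinforcement learning. arXiv:2409.18439, 2024.

[5] O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

[6] S. Dong, B. Van Roy and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

[7] J. Y. Halpern, N. Rong and A. Saxena. MDPs with unawareness. *UAI*, 2010.

[8] B. Hao, T. Lattimore, C. Szepesvári and M. Wang. Online sparse reinforcement learning. arXiv:2011.04018, 2020.

[9] C. Jin, Z. Allen-Zhu, S. Bubeck and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

[10] E. Karni and M.-L. Vierø. "Reverse Bayesianism": A choice-based theory of growing awareness. *American Economic Review*, 2013.

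[11] T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

[12] P. Ménard, O. D. Domingues, X. Shang and M. Valko. UCB Momentum Q-learning: Correcting the bias without forgetting. *ICML*, 2021.

[13] G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

[14] Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

[15] J. Zhu, M. de Carvalho, Z. Yang and F. He. When a reinforcement learning agent encounters unknown unknowns. arXiv:2505.13188, 2025.

## Appendix A. Proof of Theorem 1

We use a standard self-bounding estimate.

**Lemma 2.** *Let $X_1,\dots,X_t$ be independent random subsets of $\mathcal S$ of size at most $H$, and let $\psi:\mathcal S\to[0,1]$. Then $Y=\sum_{s\in X_1\cup\dots\cup X_t}\psi(s)$ satisfies $\operatorname{Var}Y\le H\,\mathbb EY$.*

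*Proof.* Let $Y_i$ be the same sum with $X_i$ omitted. Then $0\le Y-Y_i\le H$ and $\sum_i(Y-Y_i)\le Y$. The Efron–Stein inequality [3, Chapter 3] gives $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2\le H\,\mathbb EY$. ∎

Let $f=Q^*_h(\cdot,a)/H$, $J=\lfloor\log_2\tau\rfloor$ and $k=2^{20}M$. Note that $\sum_sp(s)\le H$. For $0\le j\le J$, define
$$\mathcal L_j=\{s:p(s)\le2^{2-j}\},\qquad c_j=\min\big\{c\in[0,1]:|\{s\in\mathcal L_j:f(s)>c\}|\le k\big\}.$$
The minimum is attained, because $k+1$ states that exceed $c$ also exceed a slightly larger number. The sets $\mathcal L_j$ decrease from $\mathcal L_0=\mathcal S$, so $c_j$ is non-increasing. Define the surplus and the deficit
$$\sigma_j=\sum_s(f(s)-c_j)^+,\qquad D_j=\sum_s\omega_{2^j}(s)(c_j-f(s))^+.$$
Both are finite, since $\mathcal S\setminus\mathcal L_j$ is finite and $p$ is summable.

**Step 1: The deficit is bounded by the surplus.** We claim
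$$D_j\le\tfrac53\sigma_j+k.\tag{2}$$
This is trivial if $c_j=0$. Otherwise let $t=2^j\le T$, and choose $c\in[0,c_j)$ with $(c_j-c)(m+Ht)\le1$. Consider the agent that plays the given mixture independently in every episode.

More than $k$ states of $\mathcal L_j$ have $f>c$. At most $m$ of them are in $\mathcal S_0$, and at most $2H$ have $p(s)>1/2$. Fix $2^{19}H$ of the others. Each is missed in $t$ episodes with probability
$$(1-p(s))^t\ge4^{-tp(s)}\ge2^{-8}.$$
The number missed has mean at least $2^{11}H$. By Lemma 2, applied to the number seen, its variance is at most $2^{19}H^2$. By Chebyshev's inequality, it is zero with probability at most $1/8$.

So with probability at least $3/8$, the event $\mathcal H$ holds and one of these states lies outside $\mathcal S_t$. Then (1) gives $\sum_{\mathcal S_t}(f-c)\ge0$, and hence $\sum_{\mathcal S_t}(f-c_j)\ge-1$. On this event,
$$Y:=\sum_{s\in X_1\cup\dots\cup X_t}(c_j-f(s))^+\le\sigma_j+1.$$
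Lemma 2 and Chebyshev's inequality now give
$$\mathbb EY\le\sigma_j+1+\sqrt{\tfrac83H\,\mathbb EY}\le\sigma_j+15H+\tfrac1{20}\mathbb EY.$$
Also $\mathbb EY\ge(1-1/e)D_j$ and $\frac{19}{20}(1-1/e)\ge\frac35$. Thus $D_j\le\frac53\sigma_j+25H$, which implies (2).

**Step 2: An envelope for $f$.** Let $j(s)=\max\{j\le J:s\in\mathcal L_j\}$ and $\bar c(s)=c_{j(s)}$. Fix $u\in[0,1]$ and consider the states with $\bar c(s)\le u<f(s)$. If there are any, let $j$ be the least $j(s)$ among them. They all lie in $\mathcal L_j$ and have $f>u\ge c_j$, so there are at most $k$ of them. Integrating over $u$ gives
$$\sum_s(f(s)-\bar c(s))^+\le k.\tag{3}$$

**Step 3: Double counting.** Define $w(s)=\min\{2^{-j(s)},p(s)/2\}$. These weights have three properties:

- $\sum_sw(s)\le H/2$.
- If $j(s)<J$, then $p(s)>2^{1-j(s)}$, so $w(s)=2^{-j(s)}$.
- If $j<j(s)$, then $w(s)\le2^{-j-1}\omega_{2^j}(s)$.

Put
$$\Phi=\sum_sw(s)\sigma_{j(s)},\qquad\Sigma=\sum_{s,s':\,j(s')<j(s)}w(s)\big(\bar c(s')-\bar c(s)\big).$$
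Both are finite. By (3), $\sigma_j\le k+\sum_{s':j(s')<j}(\bar c(s')-c_j)$. Hence
$$\Phi\le kH/2+\Sigma.$$

Next fix $s'$ with $j=j(s')<J$. We have $c_j-\bar c(s)\le(c_j-f(s))^++(f(s)-\bar c(s))^+$. Together with (3), (2) and the properties of $w$, this gives
$$\sum_{s:\,j(s)>j}w(s)\big(c_j-\bar c(s)\big)\le2^{-j-1}(D_j+k)\le w(s')\big(\tfrac56\sigma_j+k\big).$$
Summing over $s'$ gives $\Sigma\le\frac56\Phi+kH/2$. Combining the two bounds,
$$\Phi\le6kH.\tag{4}$$

**Step 4: Choosing the constant.** Let
$$\gamma=\min_{j\le J}\Big\{\sigma_j+\sum_s\omega_\tau(s)(c_j-f(s))^+\Big\}.$$
Since $\tau\ge2^j$, we have $\omega_\tau\le\tau2^{-j}\omega_{2^j}$. So for every $j\le J$,
$$2^j\gamma/\tau\le\sigma_j+D_j\le\tfrac83\sigma_j+k.$$
Take $j=j(s)$, multiply by $w(s)$ and sum over $s$. By (4),
$$\frac\gamma\tau\sum_s2^{j(s)}w(s)\le17kH.$$
Finally, $2^{j(s)}w(s)\ge\omega_\tau(s)/4$. Indeed, the left side is $1$ if $j(s)<J$, and is $\min\{1,2^Jp(s)/2\}$ otherwise. Therefore
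$$\gamma\le68kH\tau/g(\tau)\le2^{27}MH\tau/g(\tau).$$
Multiplying by $H$ proves the theorem. ∎

## Appendix B. Proof of Lemma 1

Let $p_t(s)$ be the probability that $\pi^t$ visits $s$, and let $\mu_t(s)=\sum_{l\le t}p_l(s)$. Then $p=\mu_T/T$ is the visit probability of the uniform mixture of $\pi^1,\dots,\pi^T$. This mixture is random. Theorem 1 applies to it nonetheless, because it is a deterministic statement about every mixture.

Fix $u=2^j\le T$, put $\tau=T/u$, and fix $\psi:\mathcal S\to[0,1]$. Define
$$Z_t=\sum_{s\in X_t}\psi(s)\,\mathbb I\{\mu_t(s)\le u\}\in[0,H].$$
Let $\bar Z_t$ be its conditional mean given the past and $\pi^t$. Then
$$\sum_t\bar Z_t\le\sum_s\psi(s)\min\{\mu_T(s),u\}=u\sum_s\psi(s)\omega_\tau(s).$$
Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{l\le t}(Z_l-2\bar Z_l)/H\big)$ is a supermartingale. Thus $\sum_tZ_t\le2\sum_t\bar Z_t+H\iota$ with probability at least $1-e^{-\iota}$.

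A state with $\nu_T(s)\ge u$ either has $\mu_T(s)>u$, so that $\omega_\tau(s)=1$, or contributes at least $u\psi(s)$ to $\sum_tZ_t$. Consequently,
$$\sum_{s:\,\nu_T(s)\ge u}\psi(s)\le3\sum_s\omega_\tau(s)\psi(s)+H\iota.\tag{5}$$
We require (5) for every $j$, for $\psi=1$, and for every $\psi=(c'-Q^*_h(\cdot,a)/H)^+$ with $c'\in[0,1]$ a multiple of $1/(HT)$. These are at most $3AH^2T^2$ events, so all of them hold with probability at least $1-\delta/2$.

Suppose $\kappa=\kappa_T(j)\ge2H\iota$. Taking $\psi=1$ gives $g(\tau)\ge\kappa/6$. Let $f=Q^*_h(\cdot,a)/H$, and let $Hc$ be the constant from Theorem 1. Round $c$ up to a grid point $c'$. Since $g(\tau)\le HT$, rounding increases the right side of (5) by at most $3$. Hence
$$\sum_s(f(s)-c)^++\sum_{s:\,\nu_T(s)\ge u}(c-f(s))^+\le18\cdot2^{27}\frac{MHT}{u\kappa}+4H\iota\le2^{32}\iota\frac{MHT}{u\kappa}.$$
The last inequality uses $u\kappa\le HT$ and $H\le M$. Multiply by $H$. ∎

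## Appendix C. Proof of Theorem 2

Let $\alpha_n^l=\alpha_l\prod_{l'=l+1}^n(1-\alpha_{l'})$. Since $\alpha_1=1$, we have $\sum_{l=1}^n\alpha^l_n=1$. By [9, Lemma 4.1],
$$\max_l\alpha^l_n\le\frac{2H}n,\qquad\sum_{l=1}^n(\alpha_n^l)^2\le\frac{2H}n,\qquad\sum_{n\ge l}\alpha^l_n=1+\frac1H.\tag{6}$$
The assumption $T\ge MA$ gives $K\ge2\iota HM$. Define
$$\phi^t_h=(\overline V{}^t_h-V_h^*)(s^t_h),\qquad\Delta^t_h=(\overline V{}^t_h-V_h^{\pi^t})(s^t_h),$$
so that $\phi_h^t\le\Delta^t_h$. We write $P_hV(s,a)$ for the mean of $V$ under $P_h(\cdot|s,a)$.

Suppose a cell $z$ for step $h$ and action $a$ has received $n\ge1$ samples, in episodes $t_1,\dots,t_n$. The Bellman equation gives
$$\hat Q_z=\sum_{l=1}^n\alpha_n^l\big[Q^*_h(s_h^{t_l},a)+\xi_l+\phi_{h+1}^{t_l}\big],\qquad\xi_l=V^*_{h+1}(s^{t_l}_{h+1})-P_hV^*_{h+1}(s_h^{t_l},a).\tag{7}$$

Number the cells in order of first use. There are at most $HT$ of them, and the cell receiving a sample is determined before the next state is drawn. By (6), the Azuma–Hoeffding inequality and a union bound,
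$$\Big|\sum_{l=1}^n\alpha^l_n\xi_l\Big|\le2\sqrt{H^3\iota/n}\tag{8}$$
for all cells and all $n$, except with probability $2HT^2e^{-\iota}\le\delta/4$. We work on this event, on $\mathcal H$, and on the event of Lemma 1.

**Step 1: The bias of a shared cell.** Suppose $z=(h,a,i,j)$ is assigned to some triple in some episode. Then $\kappa_T(j)\ge\max\{K,2^i\}$. Lemma 1 supplies a constant $c_z$ for which its left side is at most $\Gamma_{ij}$.

A state contributing to $z$ was visited at level $j$, so it has $\nu_T(s)\ge2^j$. It contributes at most $q_{ij}$ times. Summing over all samples that $z$ ever receives,
$$\sum_l\big|Q_h^*(s_h^{t_l},a)-c_z\big|\le q_{ij}\Gamma_{ij}\le\frac{GT}{AK}.\tag{9}$$
For $s\notin\mathcal S^\dagger$, inequality (1) gives
$$Q_h^*(s,a)\le\frac1{|\mathcal S^\dagger|}\sum_{s'\in\mathcal S^\dagger}Q^*_h(s',a)\le c_z+\frac{\Gamma_{ij}}K.\tag{10}$$

**Step 2: Optimism.** We show by backward induction on $h$ that $\overline Q{}^t_h(s,a)\ge Q_h^*(s,a)$ for all $t,s,a$. The induction hypothesis makes every $\phi_{h+1}^{t_l}$ nonnegative. The claim is trivial for an empty cell. For a private cell it follows from (7) and (8).

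For a shared cell with $n\ge1$ samples, (6)–(9) give
$$\Big|\hat Q_z-c_z-\sum_l\alpha_n^l\phi^{t_l}_{h+1}\Big|\le\beta_z(n)-\frac{\Gamma_{ij}}K.$$
The claim then follows from (10).

The same estimates give an upper bound at each visited triple. If its cell $z$ has $n$ earlier samples, then
$$(\overline Q{}_h^t-Q_h^*)(s^t_h,a^t_h)\le\epsilon^t_h+\sum_{l=1}^n\alpha^l_n\phi_{h+1}^{t_l}.\tag{11}$$
Here $\epsilon_h^t=H$ if $n=0$, and otherwise
$$\epsilon_h^t=2\beta_z(n)+\mathbb I\{z\text{ shared}\}\,\big|Q_h^*(s^t_h,a_h^t)-c_z\big|.$$

**Step 3: The number of cells.** Each of $i$ and $j$ takes at most $\iota$ values. Fix a group $(i,j)$, and let $t$ be the last episode in which a visited state has this group. Every state ever visited with this group is counted in $\kappa_t(j)$, and
$$\kappa_t(j)\le\kappa_{t-1}(j)+H<2^{i+1}+H\le3\cdot2^i,$$
because $2^i>K/2\ge H$. A state is visited at level $j$ in at most $2^j$ episodes. Hence, at each step $h$,
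$$\text{at most }3\cdot2^{i+j}\text{ visits have group }(i,j).\tag{12}$$

A private cell is used for one of three reasons.

- *The state has no group.* The same last-episode argument shows that this concerns fewer than $K+H\le2K$ states per level. This gives at most $2AHK\iota$ cells.
- *The state is in the core.* As $|\mathcal S^\dagger|<K+H$, this gives at most $2AHK$ cells.
- *The quota is exhausted.* The triple then has at least $q_{ij}+1>2^{i+j}/(AK)$ visits with group $(i,j)$. By (12), this gives at most $3AK$ cells for each $(h,i,j)$.

There are also at most $AH\iota^2$ shared cells. So the number $N$ of cells used satisfies $N\le8AHK\iota^2$.

**Step 4: Summing the errors.** Let
$$\zeta^t_h=P_h(V^*_{h+1}-V^{\pi^t}_{h+1})(s^t_h,a^t_h)-(V^*_{h+1}-V^{\pi^t}_{h+1})(s^t_{h+1}).$$
These are martingale differences bounded by $H$, and
$$\Delta^t_h=(\overline Q{}^t_h-Q^*_h)(s^t_h,a^t_h)+\Delta^t_{h+1}-\phi^t_{h+1}+\zeta^t_h.$$
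Each sample enters exactly one cell. By (6), when (11) is summed over $t$, each $\phi^t_{h+1}\ge0$ receives total weight at most $1+1/H$. Therefore
$$\sum_t\Delta_h^t\le\Big(1+\frac1H\Big)\sum_t\Delta^t_{h+1}+\sum_t(\epsilon_h^t+\zeta_h^t).$$
Unroll this recursion and apply Azuma–Hoeffding to $\sum_{t,h}(1+1/H)^{h-1}\zeta_h^t$. Outside a further event of probability $e^{-\iota}\le\delta/4$, optimism yields
$$\mathcal R^T\le\sum_t\Delta_1^t\le e\sum_{t,h}\epsilon^t_h+e\sqrt{2H^3T\iota}.$$

The sum of the $\epsilon_h^t$ has three parts.

- First samples and square-root bonuses contribute at most $HN+8\sqrt{H^3\iota}\sqrt{NHT}\le9H^2\sqrt{\iota NT}$, by Cauchy–Schwarz and $N\le HT$.
- By (9), the terms $4Hq_{ij}\Gamma_{ij}/n$ and $|Q^*_h-c_z|$ contribute at most $5H\iota GT/(AK)$ per shared cell. Their total is at most $5H^2\iota^3GT/K$.
- By (12), the terms $2\Gamma_{ij}/K$ contribute at most $6H\iota^2GT/K$.

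Thus
$$\mathcal R^T=O\Big(\iota^{3/2}\sqrt{H^5AKT}+\frac{\iota^4MH^4T}K\Big)=O\big(\iota^3H^3(MA)^{1/3}T^{2/3}\big).$$

If $|\mathcal S_T|\ge K$, the first term in the minimum of Theorem 2 is the smaller one, and we are done. Otherwise no shared cell is used and $N\le AH|\mathcal S_T|$, so we also have $\mathcal R^T=O(\sqrt{\iota H^5|\mathcal S_T|AT})$. The failure probabilities sum to at most $2\delta$. ∎

## Appendix D. Proof of Theorem 3

The construction first makes the agent discover many valuable states. Their surplus then supports a large family of bandit problems.

**Step 1: The environments.** Set $L=\lfloor(H-1)/4\rfloor\ge2$, $t_0=m+L-1$, and
$$D=\max\Big\{1,\Big\lfloor\frac{t_0L}{\ln(t_0L/\delta)}\Big\rfloor\Big\},\qquad n=\Big\lfloor\Big(\frac{D^2LT}A\Big)^{1/3}\Big\rfloor,\qquad\eta=\frac1{32}\sqrt{\frac{nAL}T}.$$
Since $T\ge MAH^3\ge DL^2A$, we have $n\ge1$, $nAL\le T$, $\eta\le1/32$ and $n\eta\le DL$.

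Besides $\mathcal S_0$, there are $L$ corridor states, $D$ tour states, $n$ contexts and a sink. For $h\le2L+1$, transitions do not depend on the state or the action:

- Steps $1,\dots,L$ lead through the corridor states in order.
- Each of the next $L$ steps leads to an independent uniform tour state.
- Step $2L+1$ leads to an independent uniform context.

The next $L$ steps are *decision steps*. Each pair $(h,s)$ of a decision step and a context has a best action $a^*(h,s)$. Action $a$ leads to the sink with probability $(1-\eta\,\mathbb I\{a=a^*(h,s)\})/L$, and otherwise stays at $s$. Apart from these moves, every state is absorbing after step $2L+1$.

Rewards are paid only at steps $3L+2,\dots,4L+1$. They are $1$ on $\mathcal S_0$ and the corridor, $1/2$ on tour states, $1/4$ on contexts and $0$ at the sink.

**Step 2: The homeland condition.** For $h\le2L+1$, the function $Q^*_h$ is constant, so (1) holds. Fix a later $h$, and let $v$ be the number of paying steps from $h$ onwards. Then $Q_h^*$ equals $v$ on $\mathcal S_0$ and the corridor, $v/2$ on tour states, and $0$ at the sink.

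All contexts have the same optimal value $u_h\le v/4$. At a decision step, $v=L$ and $u_{h+1}\in[L/16,L/4]$, so a wrong action loses $\eta u_{h+1}/L\in[\eta/16,\eta/4]$. At later steps all actions are equivalent.

Whatever the agent does, all tour states are seen in the first $t_0$ episodes, except with probability $D(1-1/D)^{t_0L}\le\delta$. Assume that they are.

- At $t=0$, the average in (1) is $v$, the largest value.
- For $1\le t\le t_0$, the aware domain has $m+L$ states of value $v$ and at most $t+1\le m+L$ states of value below $v/2$. The average is at least $v/2$, which no unseen state exceeds.
- For $t>t_0$, unseen states have value at most $u_h$. The contribution of $s_1$ offsets that of the sink. So $\sum_{s\in\mathcal S_t}(Q_h^*(s,a)-u_h)$ is at least $DL/4-n\eta/4\ge0$ at a decision step, and is nonnegative at later steps.

Hence every choice of $a^*$ gives a $\delta$-homeland environment.

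**Step 3: The regret.** We use the change-of-measure argument of [1]. Draw the best actions independently and uniformly. Fix a pair $(h,s)$. Condition on the other best actions and on the sequence of contexts, and let $T_s$ be the number of episodes with context $s$.

Let $N_a$ count the plays of $a$ at $(h,s)$, and let $W_a=\sum_{b\ne a}N_b\in[0,T_s]$. Write $\mathbb P_a$ for the law with $a^*(h,s)=a$. Write $\mathbb P_0$ for the law in which every action at $(h,s)$ has sink probability $1/L$.

An episode with context $s$ survives to step $h$ with probability at least $(1-1/L)^L\ge1/4$. So $\frac1A\sum_a\mathbb E_0W_a\ge T_s/8$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\mathbb E_0[N_a]\,\mathrm{kl}\Big(\frac1L,\frac{1-\eta}L\Big)\le\frac{4\eta^2}L\mathbb E_0N_a.$$
Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_aW_a\ge\frac{T_s}8-T_s\sqrt{\frac{2\eta^2T_s}{AL}}.$$

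The variable $T_s$ is binomial with mean $\mu=T/n\ge1$, so $\mathbb ET_s^{3/2}\le(\mathbb ET_s\,\mathbb ET_s^2)^{1/2}\le\sqrt2\mu^{3/2}$. The expected number of wrong actions at $(h,s)$ is therefore at least
$$\frac\mu8-2\eta\mu\sqrt{\frac{\mu}{AL}}=\frac\mu{16}.$$

The expected regret equals the expected sum of the losses $V_h^*-Q_h^*$ along the trajectories. Summing over the $Ln$ pairs, its average over $a^*$ is at least
$$Ln\cdot\frac\mu{16}\cdot\frac\eta{16}=2^{-13}\sqrt{L^3nAT}=\Omega\big(L^{5/3}(DA)^{1/3}T^{2/3}\big).$$
Some fixed $a^*$ attains this average. Finally, $L=\Omega(H)$ and $D=\Omega(MH/\ln(MH/\delta))$. ∎

## Appendix E. Proof of Theorem 4

**Step 1: The environments.** Set
$$k=\lceil\log_2T\rceil,\qquad\Lambda=\lceil\ln(2^{k+3}k/\delta)\rceil,\qquad A=\lceil8k\Lambda/\delta\rceil.$$
The set $\mathcal S_0$ consists of $s_1$ and a sink. The other states form rooms $R_1,\dots,R_k$, where $R_i$ is a complete binary tree of depth $i$. Each room has a *key*, consisting of a leaf and an action.

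Step 1 pays nothing and takes every state to a uniform node of $R_1$. It is followed by blocks $1,\dots,k$, where block $i$ has $i+2$ steps. Thus $H=O(k^2)$. Block $i$ works as follows.

- Its first step takes every node of $R_i$ to the root.
- At the $d$-th of the next $i$ steps, a node of $R_i$ of depth $d-1$ moves to the child given by the parity of the action.
- At its last step, the key leads to a uniform node of $R_{i+1}$ if $i<k$. If $i=k$, the key pays $1/12$ and leads to the sink.

These moves carry no other reward. Every remaining state–action pair in block $i$ leads to the sink. Its reward is $1$ at $s_1$, $1/4$ in rooms before $R_i$, $1/12$ in rooms after $R_i$, and $0$ in $R_i$ and at the sink.

During block $i$, the agent can only be in $R_i$ or at the sink. So only the last key earns anything, and $V_1^*(s_1)=1/12$. For $h$ in block $i$, the function $Q_h^*$ lies in $[0,1/12]$ on $R_i$, and equals the rewards just listed elsewhere.

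**Step 2: The order of discovery.** Draw the keys independently and uniformly. Until a key is played, the observations do not depend on it. So $b$ entries into $R_i$ find its key with probability at most $b/(2^iA)$.

Let $b_i=2^{i+1}\Lambda$. The key is found in the first $b_i$ entries with probability at most $2\Lambda/A\le\delta/(4k)$. The entry nodes can be drawn in advance, and the first $b_i$ of them fail to cover $R_i$ with probability at most $2^{i+1}e^{-\Lambda}\le\delta/(4k)$. Hence, with probability at least $1-\delta/2$, every room is completely seen before the next one is entered.

**Step 3: This order implies $\mathcal H$.** The function $Q_1^*$ is constant, so fix $h$ in block $i$.

If $R_i$ has not been entered, the aware domain consists of $\mathcal S_0$ and states of value $1/4$. Its average is at least $1/4$, which no unseen state exceeds.

If $R_i$ has been entered, all earlier rooms are known, and unseen states have value at most $1/12$. With $R_0=\emptyset$, we have $|R_i|\le2|R_{i-1}|+3$. Therefore
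$$\sum_{s\in\mathcal S_t}\Big(Q^*_h(s,a)-\frac1{12}\Big)\ge\frac56+\frac{|R_{i-1}|}6-\frac{|R_i|}{12}>0.$$
So (1) holds in both cases.

**Step 4: The regret.** The last key is found within $T$ episodes with probability at most $T/(2^kA)\le1/A$. Thus $\mathbb E\sum_tV_1^{\pi^t}(s_1)\le T/(12A)$. By Markov's inequality, $\mathcal R^T\ge T/24$ except with probability $2/A\le\delta/2$.

Both conclusions hold with probability at least $1-\delta$ over the keys and the run. They therefore hold with that probability for some fixed choice of keys. ∎
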